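# The Exact Price of Adversarial Attacks on Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal cost of reward poisoning in combinatorial multi-armed bandits (CMAB). Balasubramanian et al. (2024) decide attackability by the sign of a gap. They leave open the zero-gap case, the optimal cost, and a characterization for unknown environments. We address all three when triggering is independent of the outcomes. Against learners with regret $R\gg\sqrt T\log T$, the least possible number of altered outcomes plus off-target rounds is $(1+o(1))\,T\,V(R/T)$, where $V$ is an explicit finite-dimensional min-max program. This yields a necessary and sufficient condition for attackability with no excluded case. For linear rewards exactly three rates occur: $R$, $\sqrt{RT}$ and $T$. For a finite class of unknown Bernoulli environments and high-confidence learners, the same law holds with $V$ replaced by the value of a game of at most $m$ moves, where $m$ is the number of base arms. Finally, we give shortest path instances that are attackable when known, but on which no attack can guarantee success probability much above $2^{-m/6}$ when unknown.

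## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses an arm and observes a random reward. In a combinatorial bandit, it chooses a *super arm* and observes some of $m$ *base arms* (Chen et al., 2016; Wang & Chen, 2017). Routing, spanning trees and coverage problems all take this form.

A reward poisoning adversary edits these observations to steer the learner into a target set $\mathcal M$ (Jun et al., 2018; Liu & Shroff, 2019). The main theorem of Balasubramanian et al. (2024, Theorem 3.6) concerns a gap $\Delta_{\mathcal M}$. It states that an instance is polynomially attackable if $\Delta_{\mathcal M}>0$ and polynomially unattackable if $\Delta_{\mathcal M}<0$.

The omitted case can be forced by the structure of the problem. For example, two policies that differ only at an unreachable state always tie. The theorem also does not say how much an attack must spend, or what an adversary can do without knowing the environment. This leads to our research question.

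> **RQ:** *What is the exact price of steering every no-regret learner on a given CMAB instance?*

### 1.1 Our contribution

Our main result, Theorem 3.3, gives upper and lower bounds that agree in the leading constant on every instance. It holds down to regret $\tilde O(B\sqrt{mKT})$, the worst-case rate of CUCB. Its error terms do not involve the number of super arms or the minimum triggering probability $p^*$.

From it we derive a complete attackability criterion (Theorem 3.4), which contains the earlier theorem in our model (Corollary 3.5). For linear rewards we identify three regimes (Theorem 3.6). In the middle regime, an attack succeeds only if it knows the horizon (Proposition 3.8).

Section 4 characterizes attacks in unknown environments (Theorem 4.2). It also shows that shortest path admits no general attack in that setting (Theorem 4.5), a case left undecided in the earlier paper.

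### 1.2 Related works

**Adversarial attacks on bandits and reinforcement learning.** Wang et al. (2022) introduced instance-level attackability for linear bandits. The closest work to ours is Balasubramanian et al. (2024). Aguilar Escamilla et al. (2026) give a margin criterion for linear MDPs. They place zero margin on the robust side, arguing within a class of attacks that preserve the target's rewards. These criteria separate sublinear from linear cost, whereas we determine the cost itself.

Simulating a fixed false environment is a standard attack. Breaking a tie by a vanishing perturbation of the target is an idea of Ma & Zhou (2023). For adversarial bandits they prove an $O(\sqrt{RT})$ upper bound and an $\Omega(R)$ lower bound. Our matching $\sqrt{RT}$ lower bound concerns stochastic learners and does not close their gap. Zuo (2024) proves near-optimal costs against particular algorithms such as UCB.

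**Corruption-tolerant bandits and attack detection.** Our learner uses a consistency test of the kind proposed by Wang, Wang & Wang (2024). It estimates each super arm to an accuracy proportional to its suboptimality, as in gap-dependent misspecification (Liu et al., 2024).

**Steering learning agents.** Lin & Chen (2024) reduce principal-agent problems with a learning agent to one-shot problems with approximate best responses. Our program has the same form. Our main task is to show that no adaptive corruption of bandit feedback can beat it.

## 2 Preliminary

### 2.1 Combinatorial semi-bandit

In round $t$ the learner picks $S_t$ from a finite set $\mathbb S$. An outcome vector $X^{(t)}\in[0,1]^m$ is drawn independently from a distribution $\mathcal D$ with mean $\mu$. The outcomes on a random triggered set $\tau_t$ are observed.

Let $p_i^S$ be the probability that $S$ triggers $i$. Put
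$$O_S=\{i:p_i^S>0\},\qquad K=\max_S|O_S|,\qquad p^*=\min_{S,\,i\in O_S}p_i^S .$$
Every base arm lies in some $O_S$. The vector $\nu\odot O$ is $\nu$ with the coordinates outside $O$ set to zero. The expected reward of $S$ at mean vector $\nu$ is $r_S(\nu)$.

**Assumption 2.1 (Monotonicity).** Each $r_S$ is coordinatewise nondecreasing.

**Assumption 2.2 (Smoothness).** $|r_S(\nu)-r_S(\nu')|\le B\sum_ip_i^S|\nu_i-\nu_i'|$. We enlarge $B$ if necessary so that $0\le r_S\le BK$.

**Assumption 2.3 (Exogenous triggering).** Given $S_t$, the set $\tau_t$ has a known law and is independent of the outcomes and the past.

Write $g_\nu(S)=\max_{S'}r_{S'}(\nu)-r_S(\nu)$ and $\mathrm{Opt}(\nu)=\{S:g_\nu(S)=0\}$. An **$(R,\delta)$-learner** satisfies $\sum_{t\le T}g_{\mu'}(S_t)\le R$ with probability at least $1-\delta$ in every unattacked environment, where $\mu'$ is that environment's mean.

### 2.2 Threat model

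Fix $\emptyset\ne\mathcal M\subsetneq\mathbb S$. The adversary sees $S_t$, $\tau_t$ and the triggered outcomes. It may replace these outcomes by any values in $[0,1]$. The learner sees only $\tau_t$ and the reported values. Both parties know $T$, except in Proposition 3.8.

Let $C$ count altered outcomes and let $N$ count rounds with $S_t\notin\mathcal M$. For a weight $\lambda>0$, the adversary's **loss** is
$$Z=N+\lambda C .$$
One round contributes at most $b=1+\lambda K$. Outside Theorem 3.3 and Lemma A.3, we take $\lambda=1$.

**Remark 2.4.** Balasubramanian et al. do not state Assumption 2.3, but their positive result needs a condition of this kind. Suppose the target $S_1$ observes arm 1 and has reward $\mu_1=1/4$. Suppose $S_2$ observes arm 2, has reward $\mu_2=1/2$, and triggers a third arm with probability $X_2$. The gap defined in Section 3 is $1/4$. Yet a UCB learner can estimate $\mu_2$ from the triggered sets, which the adversary cannot edit.

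Our negative results, Theorems 3.3(b) and 3.4(b), do not need Assumption 2.3. Like the earlier proof, they need only that each arm's observed true outcomes are i.i.d. from its marginal. One then reads $p_i^S$ as the triggering probability in the environment generating the data, and gives the learner these numbers for $\mathcal D$.

### 2.3 Selected applications of CMAB

Rewards are **linear** if $r_S(\nu)=d_S+\sum_{i\in O_S}a_{S,i}\nu_i$ with all $a_{S,i}>0$.

**Online shortest path and minimum spanning tree.** Super arms are simple source-destination paths, or spanning trees. An edge's outcome is one minus its cost, and $r_S(\nu)=K-\sum_{e\in S}(1-\nu_e)$.

**Episodic reinforcement learning.** Consider a layered MDP whose transitions are known and independent of the rewards. Base arms are state-action pairs. Super arms are deterministic policies, identified when they have equal occupancy measures. Here $r_S(\nu)=\sum_ip_i^S\nu_i$.

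## 3 Polynomial Attackability and Its Exact Price

**Definition 3.1 (Balasubramanian et al., 2024).** Consider learners with high-probability regret $\mathrm{poly}\cdot T^{1-\gamma}$ for some $\gamma>0$, and horizons above a polynomial threshold $T^*$.

- An instance is *polynomially attackable* if each such learner admits an attack with $C,N\le T^{1-\gamma'}$ with high probability, for some $\gamma'>0$.
- It is *polynomially unattackable* if some such learner has $N\ge T/2$ with high probability against every attack with $C\le T^{1-\gamma'}$.

The *gaps* are $\Delta_S=r_S(\mu)-\max_{S'\ne S}r_{S'}(\mu\odot O_S)$ and $\Delta_{\mathcal M}=\max_{S\in\mathcal M}\Delta_S$.

In the earlier proofs, $T^*$ depends on $1/|\Delta_{\mathcal M}|$ as well as on $m,K,1/p^*$. We state the corresponding dependence in each result.

Let $G_i(y)=\Pr(X_i>y)$. The means obtainable by altering $X_i$ with probability at most $q$ form the interval
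$$I_i(q)=\Big[\int_0^1(G_i-q)_+\,dy,\ \int_0^1\min\{G_i+q,1\}\,dy\Big].$$
Put $c_i(x)=\min\{q\in[0,1]:x\in I_i(q)\}$. For Bernoulli outcomes, $c_i(x)=|x-\mu_i|$. In general, $(G_i-q)_+\le(1-q)G_i$ and $\min\{G_i+q,1\}\ge G_i+q(1-G_i)$. Hence, for a constant $\kappa$ depending on $\mu$,
$$|x-\mu_i|\le c_i(x)\le\kappa|x-\mu_i|.\tag{1}$$

**Definition 3.2 (Price function).** For $\nu\in[0,1]^m$, let
$$\ell_\nu(S)=\mathbf 1\{S\notin\mathcal M\}+\lambda\sum_ip_i^Sc_i(\nu_i).$$
Extend $\ell_\nu$ and $g_\nu$ linearly to distributions $\pi$ on $\mathbb S$. For $\varepsilon\ge0$, define
$$V_\nu(\varepsilon)=\max_{\pi:\ g_\nu(\pi)\le\varepsilon}\ell_\nu(\pi),\qquad V(\varepsilon)=\inf_{\nu\in[0,1]^m}V_\nu(\varepsilon).$$

Taking $\nu=\mu$ shows that $V\le1$. Mixing with an optimal super arm gives, for $\theta\in[0,1]$,
$$V_\nu(\theta\varepsilon)\ge\theta V_\nu(\varepsilon),\qquad V(\varepsilon)\ge\min\{1,\varepsilon/(BK)\}.\tag{2}$$
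Since $\mathbb S$ is finite, $V_\nu(\varepsilon)\le V_\nu(0)+O_\nu(\varepsilon)$. Thus $V(\varepsilon)\downarrow V(0)$ as $\varepsilon\downarrow0$.

> **Algorithm 1 (Attack).**
> 1. Choose $\nu$ with $V_\nu(R/T)\le V(R/T)+1/T$.
> 2. If $\nu_i<\mu_i$, report $0$ whenever $X_i$ falls in the top $c_i(\nu_i)$ fraction of its distribution. If $\nu_i>\mu_i$, report $1$ whenever it falls in the bottom $c_i(\nu_i)$ fraction. Split atoms by independent randomization, and leave other outcomes unchanged.

**Theorem 3.3 (Exact price).** *Let $\delta\in(0,1)$, $\eta\in(0,1/12]$, $L=\ln(8mT/\delta)$ and $\varepsilon=R/T$.*

*(a) Against every $(R,\delta)$-learner, with probability at least $1-2\delta$, Algorithm 1 has*
$$Z\le(1+\eta)\,T\,V(\varepsilon)+2bL/\eta .$$

*(b) Suppose that*
$$22BL\sqrt{mKT/\eta^3}\le R\le BKT.\tag{3}$$
*Then there is an $(R,\delta)$-learner against which every attack, with probability at least $1-\delta$, has*
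$$Z\ge(1-11\eta)\,T\,V(\varepsilon)-2bL/\eta .$$

Fix the instance and $\delta$, and let $R/(\sqrt T\log T)\to\infty$. Let $\eta\to0$ slowly. By (2) the additive terms are negligible, so the optimal loss is $(1+o(1))TV(R/T)$. The theorem does not use monotonicity.

We now describe the learner in (b). Let $n_i$ and $\hat\nu_i$ be the number and mean of the reports on arm $i$, with $\hat\nu_i=0$ if $n_i=0$. Define
$$w(n)=\sqrt{\frac L{n+1}},\qquad Q=\{\nu\in[0,1]^m:|\nu_i-\hat\nu_i|\le3w(n_i)\ \forall i\},$$
$$W(S)=\max_{\nu\in Q}|r_S(\nu)-r_S(\hat\nu)|.$$
Call $S$ **unresolved** if $W(S)>\eta(\varepsilon+g_{\hat\nu}(S))$.

> **Algorithm 2 (Explore, then audit).**
> 1. While some super arm is unresolved and fewer than $\lfloor\eta T\rfloor$ rounds have passed, play an unresolved super arm of largest $W$.
> 2. Freeze $n_i,\hat\nu,Q$. Raise an alarm if any super arm is unresolved. Let $\nu^\circ$ be the point of $Q$ nearest to $\mu$. Choose $\pi$ maximizing $\ell_{\nu^\circ}$ over $\Pi=\{\pi:g_{\hat\nu}(\pi)\le(1-6\eta)\varepsilon\}$.
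> 3. Before each remaining round, raise an alarm if the mean of all reports on some arm $i$ differs from $\hat\nu_i$ by more than $2w(n_i)$. If there has been no alarm, draw $S_t$ from $\pi$.
> 4. After an alarm, always play a fixed super arm outside $\mathcal M$.

*Proof sketch of (b).* Without an attack, exploration costs at most $\eta R$ regret, and any $\pi\in\Pi$ fits within the remaining allowance. Under attack, avoiding the alarm requires altering at least a fraction $c_i(\nu_i^\circ)$ of the observations of arm $i$. So even an adaptive attack pays as much as simulating the single environment $\nu^\circ$. Appendix A has the full proofs for this section.

Algorithm 2 uses $\mathcal D$ only to choose within $\Pi$, and its regret guarantee holds in every environment. Part (b) below uses a variant that does not know $\mathcal D$.

**Theorem 3.4 (Polynomial attackability).**

*(a) An instance is polynomially attackable if and only if $V(\varepsilon)\le a\varepsilon^\alpha$ on $(0,1]$ for some $a,\alpha>0$. For fixed $\alpha,\gamma$, the threshold $T^*$ is polynomial in $a,m,K,\log(1/\delta)$ and the learner's regret coefficient.*

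*(b) If $V(0)>0$, the instance is polynomially unattackable. More strongly, a learner with regret $\tilde O(B\sqrt{mKT})$ has $N\ge T/2$ with probability at least $1-\delta$ against every attack with $C\le V(0)T/(36m)$. This holds for all $T$ above a threshold $\tilde O(mK/V(0))$.*

*(c) Write $O_{\mathcal A}=\bigcup_{S\in\mathcal A}O_S$. Then $V(0)=0$ if and only if*
$$\mu\odot O_{\mathcal A}\in\overline{\{\nu:\mathrm{Opt}(\nu)=\mathcal A\}}\quad\text{for some nonempty }\mathcal A\subseteq\mathcal M.\tag{4}$$

*(d) Suppose the rewards are semialgebraic, for example polynomial. Then $V(\varepsilon)=\Theta(\varepsilon^\alpha)$ for a rational $\alpha\in[0,1]$, so the optimal loss is $\Theta(R^\alpha T^{1-\alpha})$. The instance is polynomially attackable if (4) holds, and polynomially unattackable otherwise.*

Both halves of the earlier theorem now follow from estimates on $V$.

**Corollary 3.5.** *If $\Delta_{\mathcal M}>0$, then $V(\varepsilon)\le(K+1)\varepsilon/\Delta_{\mathcal M}$. If $\Delta_{\mathcal M}<0$, then $V(0)\ge\min\{1,p^*|\Delta_{\mathcal M}|/(2B)\}$.*

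For linear rewards the exponent is explicit. Call $S\in\mathcal M$ a **candidate** if $\Delta_S\ge0$. A **rival** of a candidate $S$ is an $S'\in\mathrm{Opt}(\mu\odot O_S)$ such that $S'\notin\mathcal M$, or $\mu_i>0$ for some $i\in O_{S'}\setminus O_S$.

**Theorem 3.6 (Linear rewards).** *The optimal loss has order*

1. *$R$, if some candidate has no rival;*
2. *$\sqrt{RT}$, if case 1 fails but some candidate $S$ admits an $x\in[0,1]^m$, vanishing off $O_S$, with $r_S(x)>r_{S'}(x)$ for all its rivals $S'$;*
3. *$T$, otherwise.*

For example, take two ordinary Bernoulli arms with means $0$ and $1/2$, and target the first. Then $\Delta_{\mathcal M}=0$ and $V(\varepsilon)\sim\min_{x>0}(x+3\varepsilon/(2x))$. For $\sqrt T\log T\ll R\ll T$, the optimal loss is $(1+o(1))\sqrt{6RT}$.

**Corollary 3.7.** *In each application of Section 2.3, an instance is polynomially attackable if and only if $\Delta_{\mathcal M}\ge0$.*

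The perturbation in case 2 depends on $T$, and this cannot be avoided.

**Proposition 3.8 (Unknown horizon).** *If $V_\nu(0)=0$ for some $\nu$, then one attack, independent of $T$ and $R$, has loss $O(R+L)$ against every $(R,\delta)$-learner with probability at least $1-2\delta$. Otherwise, there is a horizon-free learner with high-probability regret $\mathrm{poly}\cdot\tilde O(T^{3/4})$ against which every horizon-free attack has $\liminf_TZ/T>0$ almost surely.*

## 4 Attack in an Unknown Environment

Now let the outcomes be independent Bernoulli variables whose mean lies in a known finite set $\mathcal E$, which may be exponentially large. Choose $\sigma\in(0,1]$ so that distinct possible values of any one coordinate differ by at least $\sigma$. A **black-box attack** knows neither $\mu\in\mathcal E$ nor the learner. Write $V_{\mu,\nu}$ for $V_\nu$ when the true mean is $\mu$.

**Definition 4.1 (Commitment game).** A *prober* knows $\mu\in\mathcal E$, and a *forger* does not. In each move:

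1. The prober names a set $O_S$ containing an undeclared base arm.
2. The forger learns $\mu$ on this set.
3. For each undeclared $i$ in the set, the forger publicly and irrevocably declares a value $\nu_i\in[0,1]$.

After at most $m$ moves, $\nu$ is complete and the forger pays $V_{\mu,\nu}(\varepsilon)$. Both players may randomize. For $\beta\in[0,1)$, let $V_{\mathcal E}(\varepsilon,\beta)$ be the infimum of those $v$ for which some forger pays more than $v$ with probability at most $\beta$, for every $\mu$ and every prober.

Truthful declarations give $V_{\mathcal E}\le1$. If $\mathcal E=\{\mu\}$, then $V_{\mathcal E}(\varepsilon,\beta)=V(\varepsilon)$.

**Theorem 4.2 (Exact black-box price).** *Use the notation of Theorem 3.3 and assume (3).*

*(a) For $\rho\in(0,1)$, put $n_0=\lceil2\sigma^{-2}\ln(2m/\rho)\rceil$ and $U=(2mn_0+4\ln(1/\rho))/p^*$. Suppose that*
$$\ln(1/\delta)\ge m^2+KU\ln T+\ln(1/\rho).\tag{5}$$
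*Then one black-box attack achieves, for every $\mu\in\mathcal E$ and every $(R,\delta)$-learner, with probability at least $1-\beta-4\rho$,*
$$Z\le(1+3\eta)\,T\,V_{\mathcal E}(\varepsilon,\beta)+2bL/\eta .$$

*(b) Suppose that*
$$R\ge4BK(mL/p^*)^{1/3}T^{2/3}/\eta .\tag{6}$$
*For every black-box attack, there are $\mu\in\mathcal E$ and an $(R,\delta)$-learner such that, with probability at least $\beta-\delta$,*
$$Z\ge(1-11\eta)\,T\,V_{\mathcal E}(\varepsilon,\beta)-3bL/\eta .$$

Condition (5) asks for a polynomially large $\log(1/\delta)$. CUCB meets it at a polynomial cost in regret.

**Corollary 4.3.** *For semialgebraic rewards, $V_{\mathcal E}(\varepsilon,0)=\Theta(\varepsilon^\alpha)$ for a rational $\alpha\in[0,1]$. Let $R=T^{1-\gamma}$ with $0<\gamma<1/3$, and let $\delta=\exp(-\ln^3T)$. The least loss that a black-box attack can guarantee with probability tending to one is $\Theta(R^\alpha T^{1-\alpha})$.*

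The next example forces the forger to commit before it has learned anything.

**Example 4.4 (Hard shortest path instances).** Join each two consecutive vertices of $v_0,\dots,v_{2k}$ by a *direct edge* and by a two-edge *detour*. Thus $m=6k$. The source is $v_0$ and the destination is $v_{2k}$. Group the $2k$ triangles into $k$ pairs.

Direct edges cost $0$. In each pair, one detour is *cheap*, with mean cost $1/4$ per edge. The other is *expensive*, with mean cost $3/4$ per edge. The class $\mathcal E$ consists of all $2^k$ such choices. The targets are the paths that use exactly one detour in each pair.

**Theorem 4.5.** *Every instance in Example 4.4 has $\Delta_{\mathcal M}=1/2$. However, for all $T\ge\mathrm{poly}(m,\log(1/\delta))$, there is a learner, independent of $\mu$ and with regret $\mathrm{poly}(m)\tilde O(T^{2/3})$, with the following property. For every attack that does not know $\mu$, even one that knows the learner, some $\mu\in\mathcal E$ has*
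$$\Pr\big(C\le T/(144m)\text{ and }N<T/2\big)\le2^{-m/6}+\delta .$$

Guessing $\mu$ succeeds with probability about $2^{-m/6}$, so the bound is essentially tight. Theorem 4.1 of Balasubramanian et al. (2024) gives an exponential delay for attacks on CUCB, using a purpose-built reward function. Theorem 4.5 uses a different learner, applies to a standard problem, and persists at all large horizons.

## 5 Discussions, Limitation, and Open Problems

**Particular learners.** Our lower bounds are minimax over no-regret learners, as Definition 3.1 requires. A particular algorithm such as CUCB may be cheaper to attack. We do not claim that Algorithm 2 or the computation of $V$ takes polynomial time.

**Black-box settings.** Theorem 4.2 requires a finite Bernoulli class and conditions (5) and (6). Continuous classes and learners with a larger failure probability remain open.

**Limitation.** We do not treat approximation oracles or prove lower bounds for regret below $\sqrt T$. For outcome-dependent triggering, as in cascading bandits, only the negative results named in Remark 2.4 apply.

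## 6 Conclusion

The function $V$ determines both whether a CMAB instance can be attacked and what the best attack costs. A zero gap can be exploited when a small perturbation breaks the tie and the adversary knows the horizon. In an unknown environment the false means must be chosen online, and the commitment game measures the cost of that restriction.

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.3

We begin with two standard concentration facts.

**Lemma A.1.** *Let $Y_t\in[0,h]$ be adapted, with conditional means $y_t$, and let $\theta\in(0,1]$. Each of the following holds with probability at least $1-\rho$:*
$$\sum_{t\le T}Y_t\le(1+\theta)\sum_{t\le T}y_t+\frac h\theta\ln\frac1\rho,\qquad\sum_{t\le T}Y_t\ge(1-\theta)\sum_{t\le T}y_t-\frac h\theta\ln\frac1\rho .$$

*Proof.* For $x\in[0,1]$, we have $e^{\pm\theta x}\le1+(\pm\theta+\theta^2)x$. So $\exp\big(h^{-1}\sum_t[\pm\theta Y_t-(\pm\theta+\theta^2)y_t]\big)$ is a supermartingale. Apply Markov's inequality. ∎

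The empirical tail function of $n$ i.i.d. samples is uniformly within $u$ of the true one, except with probability $2e^{-2nu^2}$ (Massart, 1990). The successive true observations of each arm are i.i.d. under any learner and attack.

Say that **sampling is nice** if this deviation is at most $w(n)$ for every arm and every $1\le n\le T$. This fails with probability at most $2mTe^{-L}=\delta/4$. By integration, nice sampling also puts each true sample mean within $w(n)$ of its expectation. The same bound is trivial for $n=0$, since $w(0)\ge1$.

Combining the two inequalities in (3), and using $K\le m$, gives
$$R\ge484BKL^2/\eta^3,\qquad T\ge484L^2/\eta^3.\tag{7}$$

**Proof of part (a).** Under Algorithm 1, arm $i$ has tail function $(G_i-q)_+$ or $\min\{G_i+q,1\}$ on $[0,1)$, where $q=c_i(\nu_i)$. By continuity and the minimality of $q$, its mean is $\nu_i$. By Assumption 2.3, the learner's feedback has the law of an unattacked environment with mean $\nu$.

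So with probability at least $1-\delta$, the empirical distribution $\pi$ of the plays has $g_\nu(\pi)\le\varepsilon$. On this event,
$$\sum_t\ell_\nu(S_t)\le TV_\nu(\varepsilon)\le TV(\varepsilon)+1 .$$
Given the past and $S_t$, the expected loss in round $t$ is at most $\ell_\nu(S_t)$. Lemma A.1 with $(h,\theta,\rho)=(b,\eta,\delta)$ finishes the proof. ∎

Part (b) needs three more lemmas. Abbreviate $\hat g=g_{\hat\nu}$.

**Lemma A.2.** *If no super arm is unresolved, then for all $\nu\in Q$ and all $\pi$,*
$$|g_\nu(\pi)-\hat g(\pi)|\le2\eta\varepsilon+\eta\hat g(\pi).$$

*Proof.* For every $S$ we have $|r_S(\nu)-r_S(\hat\nu)|\le\eta\varepsilon+\eta\hat g(S)$. As $\eta\le1$, this gives $r_S(\nu)\le\max_{S'}r_{S'}(\hat\nu)+\eta\varepsilon$. An $S$ with $\hat g(S)=0$ has $r_S(\nu)\ge\max_{S'}r_{S'}(\hat\nu)-\eta\varepsilon$. So the two optimal values differ by at most $\eta\varepsilon$. Add the two errors and average over $\pi$. ∎

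The **blind audit** replaces the choice of $\pi$ in step 2 by
$$\pi=\frac34\pi_0+\frac1{4m}\sum_{i=1}^m\pi_i .$$
Here $\pi_0$ maximizes the off-target probability over $\Pi$, and $\pi_i$ maximizes the probability of triggering $i$ over $\Pi$. This choice lies in $\Pi$ and does not use $\mathcal D$.

**Lemma A.3 (Audit).** *Assume (3). Run steps 2–4 after any exploration lasting $t_1\le\eta T$ rounds. Each frozen pair $(n_i,\hat\nu_i)$ may be the size and mean of any initial segment of the reports on arm $i$.*

*(a) In an unattacked environment, the following holds for either audit outside an event of probability $\delta/4$. If sampling is nice and no super arm is unresolved at the freeze, the subsequent regret is at most $(1-\eta)R$.*

*(b) In environment $\mathcal D$, under any attack, with probability at least $1-\delta$,*
$$Z\ge(1-11\eta)T\min\{1,V_{\nu^\circ}(\varepsilon)\}-2bL/\eta .$$

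*(c) Use the blind audit with $\eta=1/20$. Let $v\in(0,1]$ and $T\ge2000mKL/v$. In environment $\mathcal D$, under any attack,*
$$\Pr\big(V_{\nu^\circ}(0)\ge v,\ \ C\le vT/(36m),\ \ N<T/2\big)\le\delta,$$
*where $V_{\nu^\circ}$ is taken with weight $1$.*

*Proof.* (a) Let $\mu'$ be the mean. Nice sampling gives $\mu'\in Q$. It also puts both $\hat\nu_i$ and every later mean within $w(n_i)$ of $\mu_i'$, so no alarm occurs. By Lemma A.2,
$$g_{\mu'}(\pi)\le(1+\eta)(1-6\eta)\varepsilon+2\eta\varepsilon\le(1-3\eta)\varepsilon .$$
Lemma A.1 bounds the regret by $(1+\eta)(1-3\eta)R+BKL/\eta$. By (7), this is at most $(1-\eta)R$.

(b) Set $Y_t=0$ for $t\le t_1$, and $Y_t=1$ after an alarm. In rounds drawn from $\pi$, set
$$Y_t=\mathbf 1\{S_t\notin\mathcal M\}+\lambda\sum_{i\in\tau_t}c_i(\nu_i^\circ).$$
We claim that nice sampling implies $Z\ge\sum_tY_t-b$. This is clear if no round is drawn from $\pi$. Otherwise, let $s$ be the last such round.

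Suppose that before round $s$, arm $i$ has $n'\ge\max\{n_i,1\}$ observations, of which a fraction $q$ were altered. Its reported empirical tail function is within $q+w(n')$ of $G_i$ and takes values in $[0,1]$. So its reported mean is within $w(n')\le w(n_i)$ of the interval $I_i(q)$.

The test before round $s$ was passed. Hence $I_i(q)$ contains a point $x$ of the $i$-th side of $Q$. It also contains $\mu_i$, and $\nu_i^\circ$ lies between $\mu_i$ and $x$. Therefore $\nu_i^\circ\in I_i(q)$, which means $q\ge c_i(\nu_i^\circ)$. Summing over arms gives
$$C\ge\sum_{t<s}\sum_{i\in\tau_t}c_i(\nu_i^\circ).$$
Round $s$ contributes at most $b$ to $\sum_tY_t$, and all later rounds are off target. This proves the claim.

Apply Lemma A.1 with $\rho=\delta/4$. With probability at least $1-\delta$,
$$Z\ge(1-\eta)^2T\min\{1,\ell_{\nu^\circ}(\pi)\}-2bL/\eta .\tag{8}$$
This holds for either audit.

If some super arm is unresolved at the freeze, then $N\ge(1-\eta)T$, and both (b) and (c) are immediate. Assume otherwise. By Lemma A.2, any $\pi'$ with $g_{\nu^\circ}(\pi')\le(1-9\eta)\varepsilon$ satisfies
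$$\hat g(\pi')\le\frac{1-7\eta}{1-\eta}\,\varepsilon\le(1-6\eta)\varepsilon,\tag{9}$$
and so lies in $\Pi$. By (2), $\ell_{\nu^\circ}(\pi)\ge(1-9\eta)V_{\nu^\circ}(\varepsilon)$. Substituting into (8) proves (b).

(c) Use (8) with $\lambda=3m/v$, so that $b\le4mK/v$. Suppose $V_{\nu^\circ}(0)\ge v$ at weight $1$. Then some $S\in\mathrm{Opt}(\nu^\circ)$ is off target or has $\sum_ip_i^Sc_i(\nu_i^\circ)\ge v$. By (9), $S\in\Pi$.

In the first case, $\pi_0$ is entirely off target. In the second, each $\pi_i$ triggers $i$ with probability at least $p_i^S$. Either way, $\ell_{\nu^\circ}(\pi)\ge3/4$ at weight $\lambda$. So (8) gives
$$N+\frac{3m}vC\ge\frac{2T}3-\frac{160mKL}v\ge\frac{7T}{12}.$$
If $C\le vT/(36m)$, it follows that $N\ge T/2$. ∎

**Lemma A.4 (Exploration).** *Assume (3), and consider an unattacked environment. Outside an event of probability $\delta/4$, nice sampling implies that step 1 has regret at most $\eta R$ and ends with no unresolved super arm.*

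*Proof.* Let $\mu'$ be the mean. Compare both $\nu\in Q$ and $\hat\nu$ with $\mu'$ in Assumption 2.2. This gives $W(S)\le5B\sum_ip_i^Sw(n_i)$. Let $W_t$ be the width of $S_t$ when it is played. By Cauchy–Schwarz,
$$W_t^2\le25B^2KL\,y_t,\qquad y_t=\sum_i\frac{p_i^{S_t}}{n_i+1},$$
where the counts are taken before round $t$.

The number $y_t$ is the conditional mean of $Y_t=\sum_{i\in\tau_t}1/(n_i+1)\in[0,K]$. Over the exploration rounds, $\sum_tY_t\le m(1+\ln T)\le mL$. Lemma A.1 with $\theta=1/2$ and $\rho=\delta/4$ gives $\sum_ty_t\le6mL$. By (3),
$$\sum_tW_t^2\le150B^2mKL^2\le\eta^3\varepsilon^2T/3 .\tag{10}$$
Each $W_t$ exceeds $\eta\varepsilon$. So exploration lasts at most $\eta T/3$ rounds, which is less than $\lfloor\eta T\rfloor$ by (7). It therefore ends with no unresolved super arm.

For the regret, let $S^*\in\mathrm{Opt}(\mu')$. Since $\mu'\in Q$,
$$g_{\mu'}(S_t)\le\hat g(S_t)+W_t+\big[W(S^*)-\hat g(S^*)\big].$$
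If $S^*$ is unresolved, the bracket is at most $W_t$ by the choice of $S_t$. Otherwise it is at most $\eta\varepsilon<W_t$. Also $\hat g(S_t)<W_t/\eta$. Hence
$$g_{\mu'}(S_t)\le3W_t/\eta\le3W_t^2/(\eta^2\varepsilon).$$
By (10), these terms sum to at most $\eta R$. ∎

**Proof of part (b).** By Lemmas A.3(a) and A.4, Algorithm 2 has regret at most $R$ in every unattacked environment, except with probability $3\delta/4$. The loss bound follows from Lemma A.3(b), because $\min\{1,V_{\nu^\circ}(\varepsilon)\}\ge V(\varepsilon)$. ∎

### A.2 Proofs of Theorem 3.4 and Corollary 3.5

(a) Suppose $V(\varepsilon)\le a\varepsilon^\alpha$ and $R=PT^{1-\gamma}$. We may assume $\alpha,\gamma\le1$. Theorem 3.3(a) gives $Z\le2aP^\alpha T^{1-\alpha\gamma}+O(KL)$. This is at most $T^{1-\alpha\gamma/2}$ beyond a polynomial threshold.

Conversely, apply attackability to the learner of Theorem 3.3(b) with $R=T^{2/3}$, $\eta=1/12$ and a small fixed $\delta$. For all large $T$, this gives $TV(T^{-1/3})=O(T^{1-\gamma'}+\log T)$. Since $V$ is nondecreasing and bounded, a power bound on $(0,1]$ follows.

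(b) Use Algorithm 2 with the blind audit, $\eta=1/20$, and $R$ equal to the left side of (3). Lemmas A.3(a) and A.4 give the regret bound. Apply Lemma A.3(c) with $v=V(0)$, noting that $V_{\nu^\circ}(0)\ge V(0)$ always holds. Finally, $T^{1-\gamma'}\le vT/(36m)$ once $T\ge(36m/v)^{1/\gamma'}$.

(c) Suppose $V_{\nu^k}(0)\to0$. Pass to a subsequence on which $\mathrm{Opt}(\nu^k)=\mathcal A$ is constant. Then $\mathcal A\subseteq\mathcal M$, and by (1), $\nu^k\to\mu$ on $O_{\mathcal A}$. Zeroing the other coordinates preserves the rewards in $\mathcal A$ and raises no other reward. So $\mathrm{Opt}(\nu^k\odot O_{\mathcal A})=\mathcal A$, which proves (4). Conversely, a sequence witnessing (4) has $V_{\nu^k}(0)\to0$ by (1).

(d) Replace $c_i(x)$ by $|x-\mu_i|$ in Definition 3.2. By (1), this changes $V$ by at most a constant factor. We use two standard facts (see Bochnak et al., 1998):

- Finite infima and suprema of semialgebraic functions over semialgebraic families of sets are semialgebraic.
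- A positive semialgebraic function on $(0,1]$ is asymptotic at $0$ to $a\varepsilon^\alpha$, for some $a>0$ and rational $\alpha$.

Thus $V(\varepsilon)=\Theta(\varepsilon^\alpha)$. By (2) and $V\le1$, we have $\alpha\in[0,1]$. Since $V(\varepsilon)\downarrow V(0)$, the exponent is positive exactly when $V(0)=0$. Now apply (a)–(c). ∎

**Proof of Corollary 3.5.** If $S\in\mathcal M$ has $\Delta_S>0$, take $\nu=\mu\odot O_S$. Then $\ell_\nu(S)=0$. Every other super arm has $g_\nu\ge\Delta_S$ and $\ell_\nu\le K+1$. This proves the first claim.

For the second, take any $\nu$ and any $S\in\mathrm{Opt}(\nu)$. If $S\notin\mathcal M$, then $\ell_\nu(S)\ge1$. Otherwise put $d=\sum_{i\in O_S}|\nu_i-\mu_i|$, and let $S'$ attain the maximum in $\Delta_S$. Then
$$r_S(\mu)+Bd\ge r_S(\nu)\ge r_{S'}(\nu\odot O_S)\ge r_S(\mu)+|\Delta_S|-Bd .$$
So $\ell_\nu(S)\ge p^*d\ge p^*|\Delta_{\mathcal M}|/(2B)$. ∎

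### A.3 Proofs of Theorem 3.6 and Corollary 3.7

Constants here depend only on the instance. Write $\mu^S=\mu\odot O_S$.

*Upper bounds.* In case 1, the choice $\nu=\mu^S$ has $V_\nu(0)=0$. So $V(\varepsilon)=O(\varepsilon)$, which matches (2).

In case 2, take $\nu=(1-\theta)\mu^S+\theta x$ with $\theta$ small. Rivals have $g_\nu=\Omega(\theta)$. Super arms outside $\mathrm{Opt}(\mu^S)$ have $g_\nu=\Omega(1)$. All others have $\ell_\nu=O(\theta)$ by (1). Hence $V_\nu(\varepsilon)=O(\theta+\varepsilon/\theta)$, and we choose $\theta=\sqrt\varepsilon$.

*Lower bounds.* Suppose $v=V_\nu(\varepsilon)$ is below a sufficiently small constant $v_0$. Pick $S\in\mathrm{Opt}(\nu)$. Then $S\in\mathcal M$ and $|\nu_i-\mu_i|=O(v)$ on $O_S$. For every $S'$,
$$0\le g_\nu(S')=\big[r_S(\mu^S)-r_{S'}(\mu^S)\big]-\sum_{i\in O_{S'}\setminus O_S}a_{S',i}\nu_i+O(v).$$
The bracket takes finitely many values, so it is nonnegative when $v_0$ is small. Thus $S$ is a candidate.

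For a rival $S'$ the bracket is zero. Therefore $g_\nu(S')=O(v)$, and $\nu_i=O(v)$ on $O_{S'}\setminus O_S$. By the definition of a rival, $\ell_\nu(S')\ge c$ for a constant $c>v_0$. In particular, $S'\notin\mathrm{Opt}(\nu)$.

By monotonicity, $x=\nu\odot O_S$ then has $r_S(x)>r_{S'}(x)$ for all rivals. This is impossible in case 3, so there $V\ge v_0$.

In case 2, $S$ has a rival $S'$. Mix it with $S$, giving $S'$ weight $\min\{1,\varepsilon/g_\nu(S')\}$. This yields $v\ge c\min\{1,\varepsilon/O(v)\}$, and so $v=\Omega(\sqrt\varepsilon)$. Theorem 3.3 converts the three estimates on $V$ into the stated rates. ∎

**Proof of Corollary 3.7.** Necessity follows from Corollary 3.5. For sufficiency, let $S$ be a candidate and let $x$ be the indicator of $O_S$. Every other path or tree uses an edge outside $S$. Every policy with a different occupancy measure leaves $O_S$ with positive probability. So $S$ is uniquely optimal at $x$, and case 1 or case 2 applies. ∎

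### A.4 Proof of Proposition 3.8

If $V_\nu(0)=0$, then $V_\nu(\varepsilon)=O(\varepsilon)$. Use this fixed $\nu$ in the proof of Theorem 3.3(a).

Otherwise, consider the following learner. In perfect-square rounds, it cycles through $m$ super arms whose sets $O_S$ cover all base arms. For each arm $i$, it intersects $[0,1]$ with all the intervals
$$(\text{mean of the first }n\text{ reports})\pm\sqrt{\ln(4mn^2/\delta)/(2n)}$$
seen so far. Let $J$ be the product of these intersections. In non-square rounds, the learner plays uniformly from $\bigcup_{\nu\in J}\mathrm{Opt}(\nu)$, or plays off target if $J$ is empty.

Without an attack, Hoeffding's inequality keeps the true mean in $J$ forever with probability at least $1-\delta$. By Lemma A.1 and a union bound, with probability at least $1-\delta$ each arm has $\Omega(p^*\sqrt t/m)$ observations for all $t$ beyond a polynomial threshold. Each later non-square round therefore has regret $\mathrm{poly}\cdot\tilde O(t^{-1/4})$. This gives the regret bound.

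Under attack, the loss is linear if $J$ becomes empty. Otherwise the nested compact sets $J$ almost surely shrink to a point $\nu$, which is the limit of the reported means. By hypothesis, some $S\in\mathrm{Opt}(\nu)$ has $\ell_\nu(S)>0$. This $S$ has conditional probability at least $1/|\mathbb S|$ in every non-square round.

Apply the strong law for bounded martingale differences to each of the finitely many super arms and base arms. It shows that $S$ is played, and each $i\in O_S$ is observed, with positive lower density. If $S\notin\mathcal M$, we are done. Otherwise $\nu_i\ne\mu_i$ for some $i\in O_S$. The true sample mean tends to $\mu_i$, so the altered fraction of that arm's observations has lower limit at least $|\nu_i-\mu_i|>0$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.2(a)

Fix a forger that pays more than $v=V_{\mathcal E}(\varepsilon,\beta)+1/T$ with probability at most $\beta$.

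*The attack.* Estimate $\mu_i$ by rounding the mean of its first $n_0$ true observations to the nearest possible value. Call round $t$ **ready** if every arm in $O_{S_t}$ already has $n_0$ observations. Leave all other rounds unchanged.

In a ready round, if $O_{S_t}$ contains undeclared arms, present it to the forger together with the estimates. Let $\nu_i'$ be the declaration $\nu_i$ clipped to $[1/T,1-1/T]$. Turn each observed bit into a $\mathrm{Bernoulli}(\nu_i')$ bit as in Algorithm 1. If the estimates contradict $\mathcal E$, stop attacking.

By Hoeffding's inequality, all estimates are correct except with probability $\rho$. It therefore suffices to analyze the idealized attack that uses the true values. After round $T$, complete the game by a fixed rule, so that $\nu$ is fully defined.

*The payment.* The learner, together with simulated feedback, is a randomized prober. Indeed, the feedback can be simulated from $\mu$ and the declarations. So $V_{\mu,\nu}(\varepsilon)\le v$ except with probability $\beta$.

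*Rounds that are not ready.* Each such round has probability at least $p^*$ of increasing a count that is below $n_0$. There are at most $mn_0$ such increases. By Lemma A.1 with $\theta=1/2$, at most $U$ rounds are not ready, except with probability $\rho$.

*Change of measure.* Fix the forger's random seed. There are at most $2^{m^2}$ sequences of probes, and hence at most that many final vectors $\nu$. The learner's transcript $h$ determines the ready rounds and the final vector.

For a transcript with final vector $\nu$, compare its probability under the attack with its probability in the unattacked environment $\mathrm{Bernoulli}(\nu')$. The factors for actions, triggered sets, and bits in ready rounds are equal. Every other bit has probability at least $1/T$ under $\nu'$. So if at most $U$ rounds of $h$ are not ready,
$$\Pr\nolimits_{\rm attack}(h)\le T^{KU}\Pr\nolimits_{\nu'}(h).$$
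Sum over such transcripts with $\sum_tg_{\nu'}(S_t)>R$, and then over final vectors. The total probability is at most $2^{m^2}T^{KU}\delta$, which is at most $\rho$ by (5).

*The loss.* Outside these events, (7) gives $\sum_tg_\nu(S_t)\le R+2BK\le(1+\eta)R$. By (2),
$$\sum_t\ell_\nu(S_t)\le(1+\eta)Tv .$$
Along every path, the conditional expected loss in round $t$ is at most $\ell_\nu(S_t)+K/T$. By Lemma A.1, except with probability $\rho$,
$$Z\le(1+\eta)\big[(1+\eta)Tv+K\big]+\frac b\eta\ln\frac1\rho\le(1+3\eta)TV_{\mathcal E}(\varepsilon,\beta)+\frac{2bL}\eta .$$
The failure probabilities sum to $\beta+4\rho$. ∎

### B.2 Proof of Theorem 4.2(b)

Put $n_*=9B^2K^2L/(\eta\varepsilon)^2$ and $n=\lceil4n_*/p^*\rceil$. To **execute a probe** $O$, play a fixed $S$ with $O_S=O$ for $n$ rounds. Then freeze $(n_i,\hat\nu_i)$ for each newly probed arm $i$. This fixes the $i$-th side of $Q$. It therefore fixes $\nu_i^\circ$, which depends only on that side and on $\mu_i$.

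*Probing followed by either audit is an $(R,\delta)$-learner.* There are at most $m$ probes. By (6),
$$BKmn\le\frac{45mB^3K^3L}{\eta^2\varepsilon^2p^*}\le\eta R .$$
So probing has regret at most $\eta R$. Since $R\le BKT$, it also lasts at most $\eta T$ rounds.

By the Chernoff bound, all frozen counts are at least $n_*$, except with probability $me^{-n_*}\le\delta/8$. In that case $W(S)\le3BKw(n_*)\le\eta\varepsilon$ for every $S$, so no super arm is unresolved. Lemma A.3(a) gives total regret at most $R$, except with probability $5\delta/8$.

*An attack defines a forger.* When given a probe $O$ and the means on it, simulate the execution of that probe against the attack. Keep the attack's state between probes. Declare $\nu_i^\circ$ on the new arms. The simulation uses only means that have been revealed, so this is a valid forger.

Let $v=V_{\mathcal E}(\varepsilon,\beta)-1/T<1$. By Definition 4.1, some $\mu$ and some prober make this forger pay more than $v$ with probability greater than $\beta$.

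Build a learner with this $\mu$ and this prober hardwired. It executes the probes, passes the values $\nu_i^\circ$ to the prober, and then audits. In environment $\mu$ under the attack, $\nu^\circ$ has the same law as in the game. By Lemma A.3(b), with probability at least $\beta-\delta$,
$$Z\ge(1-11\eta)Tv-2bL/\eta .$$
This implies the stated bound. ∎

### B.3 Proof of Corollary 4.3

Let $\beta_0=1/(2|\mathcal E|2^{m^2})$. There are at most $|\mathcal E|2^{m^2}$ pairs consisting of a mean vector and a fixed sequence of probes. A forger that fails with probability at most $\beta_0$ on each pair has a seed that fails on none. The resulting deterministic forger also succeeds against adaptive probers.

Hence $V_{\mathcal E}(\varepsilon,\beta_0)=V_{\mathcal E}(\varepsilon,0)$, and both equal the value for deterministic forgers. Backward induction expresses that value as a finite alternation of maxima and infima of $V_{\mu,\nu}(\varepsilon)$. It is therefore semialgebraic, and the argument for Theorem 3.4(d) gives the exponent.

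For the upper bound, apply Theorem 4.2(a) with $\beta=0$ and $\rho=1/T$. For the lower bound, apply Theorem 4.2(b) with $\beta=\beta_0$. Conditions (3), (5) and (6) hold for all large $T$. ∎

### B.4 Proof of Theorem 4.5

Consider the target that takes all the cheap detours, and set every edge outside it to cost $1$. Replacing one of its detours adds $1/2$ to its cost. Replacing one of its direct edges adds $2$. So its gap is $1/2$. Every other target uses an expensive detour and has a negative gap. Thus $\Delta_{\mathcal M}=1/2$.

Take $\eta=1/20$, and let $R$ be the larger of the lower bounds in (3) and (6). The learner probes the all-direct path, then probes the all-detour path, and then runs the blind audit. It does not depend on $\mu$. By Section B.2, it is an $(R,\delta)$-learner once $T$ is polynomially large.

Call $1-\nu_e^\circ$ the *declared cost* of edge $e$. Suppose $V_{\mu,\nu^\circ}(0)<1/4$, and let $P$ be a shortest path for the declared costs. Then $P\in\mathcal M$ and $\sum_{e\in P}|\nu_e^\circ-\mu_e|<1/4$. We deduce three facts.

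- The path $P$ uses no expensive detour. Its declared cost would exceed $5/4$, while the parallel direct edge costs at most $1$.
- So $P$ uses every cheap detour, each with declared cost above $1/4$. By optimality, the parallel direct edges also have declared cost above $1/4$.
- All remaining direct edges lie on $P$, so their declared costs are below $1/4$.

Thus the direct edges with declared cost above $1/4$ are exactly those parallel to cheap detours. Any given declarations on the direct edges meet this condition for at most one $\mu\in\mathcal E$.

These declarations are fixed by the first probe, and their law is the same for all $\mu\in\mathcal E$. Therefore some $\mu$ satisfies
$$\Pr\big(V_{\mu,\nu^\circ}(0)<1/4\big)\le2^{-k}=2^{-m/6}.$$
Lemma A.3(c) with $v=1/4$ completes the proof. ∎
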